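# Random Convex Programs: Violation Bounds for All Interior Points and Optimal Sample Size for Approximate Consensus

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Consider a compact convex domain in $\mathbb R^d$ cut by $N$ i.i.d. closed convex constraints. We prove that, with confidence $1-\beta$, all points $x$ of the resulting feasible set simultaneously have violation probability at most $4(4d+b(x)+\ln(1/\beta))/N$. Here $b$ is a convex, affinely invariant barrier that depends only on the sampled set and is finite on its relative interior. No bound on a VC dimension, Lipschitz constant or condition number is needed. In particular, $O((d\ln(2/\gamma)+\ln(1/\beta))/\epsilon)$ samples certify at level $\epsilon$ every point of the feasible set shrunk by the factor $1-\gamma$ about its centroid. This covers all iterates of any averaging protocol started in that set, for any number of agents. For $n$ agents with fixed linear costs, every feasible decision can be replaced by a certified one, at a loss of at most a fraction $\gamma$ of each agent's cost range, with $O((d+\min\{n,d\}\ln(1/\gamma)+\ln(1/\beta))/\epsilon)$ samples. For $n,d\ge2$ and small $\epsilon,\beta,\gamma$, no procedure achieves a smaller order in the worst case.**

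## I. Introduction

The optimal solution of a convex program with $d$ variables and $N$ randomly drawn constraints violates a further constraint with probability of order at most $d/N$, whatever the distribution [1]–[3]. This property of *random convex programs* (RCPs) concerns one point, selected by one objective that is fixed in advance. Decisions reached by several agents are rarely of this kind. They are compromises, they depend on negotiations held after the data are seen, and they come from algorithms that are stopped early. One would therefore like to know which points of the sampled feasible set can be trusted, regardless of how they were chosen.

Calafiore and Lyons [4] gave an answer for the convex hull of the optimal solutions of $n$ RCPs with common constraints and fixed costs. They certify this hull, and with it the iterates of a consensus protocol, using on the order of $(nd+\ln(1/\beta))/\epsilon$ samples. Grammatico et al. [5] obtained the order $\min\{n,d\}(d+\ln(n/\beta))/\epsilon$. Both bounds are at least quadratic in $d$ when $n\ge d$, both diverge with $n$, and neither applies outside the hull. The entire feasible set cannot be certified in general, as Appendix E shows.

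Our first contribution is a bound for all points in the relative interior of the feasible set. The price of choosing a point $x$ after seeing the data is the value of a convex barrier at $x$. After shrinking by the factor $1-\gamma$, the feasible set is certified with a sample size linear in $d$ and logarithmic in $1/\gamma$. We also treat points that violate up to half of the sampled constraints.

Our second contribution is the sample complexity of multi-agent agreement when the agents have fixed linear costs and accept a relative loss $\gamma$. The product $nd$ is replaced by the sum $d+\min\{n,d\}\ln(1/\gamma)$, and we prove a matching lower bound over all procedures. The tolerance is essential: we give no new bound for points exactly on the boundary.

Earlier guarantees for general feasible points rest on additional quantities. Those of [6] need a finite VC dimension, which convex constraints can lack already in the plane [7]. Those of [8], [9] need a margin together with Lipschitz or norm bounds. The a posteriori results [10], [11] count the samples that determine the feasible set or the decision, and this count can equal $N$. Closest in form are the PAC-Bayesian bounds of McAllester [12] and of Herbrich and Graepel [13], from which we take the change of measure and the use of centrally symmetric subsets. With a uniform prior, such bounds contain the logarithm of the volume ratio between the domain and the feasible set, which can be arbitrarily large or infinite. We show that convexity replaces this term by a multiple of $d$.

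Section II fixes the setting. Section III states the bounds for the feasible set, and Section IV treats consensus. Section V compares sample sizes and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Random Convex Programs

Let $\Omega\subset\mathbb R^d$ be compact and convex, and let $\delta\in\Delta$ have distribution $\mathbb P$. Let $f(x,\delta)$ be jointly measurable, and convex and lower-semicontinuous in $x$. Put $C_\delta:=\{x\in\Omega:f(x,\delta)\le0\}$. The sample $\omega=(\delta^{(1)},\dots,\delta^{(N)})$ consists of independent draws from $\mathbb P$, and $\omega\setminus I$ is the sample with the indices in $I$ deleted. As is customary, the maps built from $\omega$ below are taken to be measurable. Throughout, $\epsilon,\beta,\gamma\in(0,1)$.

*Definition 1 (Feasible Set and Violation Probability):* Let

$$K(\omega):=\Omega\cap\bigcap_{j=1}^N C_{\delta^{(j)}},\qquad V(x):=\mathbb P\{\delta: x\notin C_\delta\}.$$

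The RCP with cost vector $c$ minimizes $c^\top x$ over $K(\omega)$. ◇

*Theorem 1 ([4]):* Let $c_1,\dots,c_n$ be fixed and $N\ge nd$. Suppose that the $n$ RCPs are almost surely feasible and nondegenerate, with unique solutions $x_i^*$. Then a convex combination $x_\lambda$ of the $x_i^*$ satisfies

$$\mathbb P^N\{V(x_\lambda)>\epsilon\}\le\sum_{j=0}^{nd-1}\binom Nj\epsilon^j(1-\epsilon)^{N-j}.\tag{1}$$

◇

We use this theorem only for comparison and make none of its assumptions. The set $K(\omega)$ may have any dimension. If it is empty, statements about its points are vacuous.

For a nonempty compact convex set $K$, let $U_K$ be the uniform probability measure on $K$ within its affine hull, and put $U_\emptyset:=0$. The *centroid* of $K$ is the mean of $U_K$. For compact convex sets $K'\subset K$,

$$U_K|_{K'}=U_K(K')\,U_{K'}\le U_{K'}.\tag{2}$$

We need two classical facts about a compact convex set $K\subset\mathbb R^d$ with centroid $g$. Every closed halfspace containing $g$ has $U_K$-measure at least $1/e$ (Grünbaum [14]). Moreover, $U_K(K\cap(2g-K))\ge2^{-d}$ (Milman and Pajor [15]).

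### B. Distributed Multi-Agent Consensus

As in [4], agents $i=1,\dots,n$ know the same sample $\omega$ and update their decisions by

$$x_i(t+1)=\sum_{j=1}^n a_{ij}(t)x_j(t).\tag{3}$$

Each matrix $A(t)=(a_{ij}(t))$ is *stochastic*, meaning that it has nonnegative entries and unit row sums. We allow the matrices and the initial values to depend on $\omega$ in any way.

## III. Interior Points of the Feasible Set of an RCP

We measure how far inside a set a point lies by the largest subset that is symmetric about it, known as its Macbeath region [16].

*Definition 2 (Barrier):* For a compact convex set $K$ and $x\in K$, let

$$b_K(x):=-\ln U_K\big(K\cap(2x-K)\big)\in[0,\infty].$$

◇

The barrier is invariant under invertible affine maps and is finite exactly on the relative interior of $K$. Write $B_x:=K\cap(2x-K)$. For $x,z\in K$, convexity gives

$$B_{(1-\gamma)x+\gamma z}\supset(1-\gamma)B_x+\gamma B_z .$$

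By the Brunn–Minkowski inequality, $b_K$ is therefore convex. The right-hand side contains a translate of $\gamma B_z$, so

$$b_K((1-\gamma)x+\gamma z)\le b_K(z)+d\ln(1/\gamma).\tag{4}$$

*Theorem 2 (All Interior Points):* With probability at least $1-\beta$, every $x\in K(\omega)$ satisfies

$$V(x)\le\frac4N\Big(4d+b_{K(\omega)}(x)+\ln\frac1\beta\Big).\tag{5}$$

◇

The proof is in Appendices A–C. Since (5) holds for all points at once, $x$ may be produced by any method, such as a local solver for a nonconvex cost or a search over data-dependent objectives. The theorem also has an a priori form.

*Corollary 1:* Let $g$ be the centroid of $K(\omega)$ and let $K_\gamma(\omega):=(1-\gamma)K(\omega)+\gamma g$. If

$$N\ge\frac4\epsilon\Big(4d+d\ln\frac2\gamma+\ln\frac1\beta\Big),\tag{6}$$

then, with probability at least $1-\beta$, $V(x)\le\epsilon$ for all $x\in K_\gamma(\omega)$. ◇

*Proof:* By [15], $b_{K(\omega)}(g)\le d\ln2$. By (4), the barrier is at most $d\ln(2/\gamma)$ on $K_\gamma(\omega)$. Now apply (5). ∎

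*Remark 1:* The exact centroid is not needed. The midpoint $z$ of two independent uniform points of $K$ has density $2^{\dim K}e^{-b_K}$ with respect to $U_K$. Hence $b_K(z)\le d\ln2+s$ with probability at least $1-e^{-s}$. On that event $z$ can replace $g$, with $s$ added inside the parentheses of (6). ◇

Discarding constraints is well studied for optimal solutions [3], [17]. The next result covers arbitrary points and arbitrary discarding rules, and the coefficient of the discarded fraction can be made as close to one as desired.

*Theorem 3 (Discarded Constraints):* Fix $\eta\in(0,1/8]$ and put $\ell:=\ln(1/\eta)$. With probability at least $1-\beta$, for every index set $I$ with $|I|\le N/2$ and every $x\in K(\omega\setminus I)$,

$$(1-4\eta)V(x)\le\frac{|I|}N+\frac{16d\ell^2+2\ell\, b_{K(\omega\setminus I)}(x)+\ln(1/\beta)}{\eta N}.\tag{7}$$

◇

The proof is in Appendix C.

## IV. Multi-Agent Consensus and RCPs

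Convexity of the barrier makes it a Lyapunov function for averaging.

*Theorem 4 (Consensus Feasibility):* With probability at least $1-\beta$, the following statements hold simultaneously for all $n$, all initial values in $K=K(\omega)$, and all sequences of stochastic matrices in (3).

(a) The quantity $\bar b(t):=\max_i b_K(x_i(t))$ is nonincreasing, and $V(x_i(t))\le 4(4d+\bar b(t)+\ln(1/\beta))/N$ for all $i$ and $t$.

(b) If (6) holds and $x_i(0)=(1-\gamma)x_i^*+\gamma g$ for arbitrary points $x_i^*\in K$, then $V(x_i(t))\le\epsilon$ for all $i$ and $t$. ◇

*Proof:* Work on the event of Theorem 2. The iterates stay in $K$, and each is a convex combination of the preceding ones. Convexity of $b_K$ gives (a). In (b) we have $\bar b(0)\le d\ln(2/\gamma)$. ∎

In (b), each iterate equals $(1-\gamma)x+\gamma g$, where $x$ is the iterate obtained from the $x_i^*$ with the same matrices. Any convex cost thus increases by at most $\gamma$ times its range on $K$.

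*Remark 2:* Alternatively, the agents can keep their initial values and admit one neutral agent that starts at $g$. The average of the $n+1$ initial values lies in $K_{1/(n+1)}(\omega)$. For this consensus value, one extra agent replaces the term $nd$ of Theorem 1 by $O(d\ln(n+1))$. ◇

When $n$ is smaller than $d$, one can do better by applying the tolerance to the costs only. Let $c_1,\dots,c_n$ be fixed before sampling, and let $L$ be the matrix with rows $c_i^\top$. Then $LK(\omega)$ is the set of attainable cost profiles. The agents may agree on any convex region of profiles after seeing the data.

*Theorem 5 (Agreement on Costs):* With probability at least $1-\beta$, the following holds for every closed convex set $Y\subset\mathbb R^n$ with $a:=U_{LK(\omega)}(Y)>0$. The centroid $x_Y$ of $\{x\in K(\omega):Lx\in Y\}$ satisfies

$$V(x_Y)\le\frac6N\Big(14d+\ln\frac1a+\ln\frac1\beta\Big).\tag{8}$$

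◇

The proof is in Appendix D. To express its optimality, we ask for a set of certified decisions that can accommodate every outcome of a negotiation.

*Problem 1 (Approximate Agreement):* Given $\Omega$, $f$, $c_1,\dots,c_n$ and $\omega$, but not $\mathbb P$, return a set $X\subset\Omega$ with two properties:

(i) $V(x)\le\epsilon$ for every $x\in X$.

(ii) For every $x^\circ\in\Omega$ with $V(x^\circ)=0$, some $x\in X$ satisfies $c_i^\top x\le c_i^\top x^\circ+\gamma R_i$ for all $i$, where $R_i:=\max_\Omega c_i^\top x-\min_\Omega c_i^\top x$. ◇

Let $N^*$ be the least $N$ such that, for all $\Omega\subset\mathbb R^d$, $f$ and $c_1,\dots,c_n$, some possibly randomized procedure solves Problem 1 with probability at least $1-\beta$ under every $\mathbb P$.

*Theorem 6 (Optimal Sample Size):* Problem 1 can be solved with probability at least $1-\beta$ whenever

$$N\ge\frac6\epsilon\Big(14d+\min\{n,d\}\ln\frac1\gamma+\ln\frac1\beta\Big).\tag{9}$$

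The solution satisfies (ii) even for all $x^\circ\in K(\omega)$, with the ranges taken over $K(\omega)$. Conversely, there is an absolute constant $c>0$ such that, for $n,d\ge2$, $\epsilon,\gamma\le1/32$ and $\beta\le1/8$,

$$N^*\ge\frac c\epsilon\Big(d+\min\{n,d\}\ln\frac1\gamma+\ln\frac1\beta\Big).\tag{10}$$

◇

*Proof:* Write $K=K(\omega)$ and let $R_i'\le R_i$ be the range of $c_i^\top x$ on $K$. For $x^\circ\in K$, put

$$Y(x^\circ):=\{y: y_i\le c_i^\top x^\circ+\gamma R_i'\ \text{ for all } i\}.$$

This set contains $(1-\gamma)Lx^\circ+\gamma LK$, which is a subset of $LK$. Hence $U_{LK}(Y(x^\circ))\ge\gamma^{\min\{n,d\}}$. By Theorem 5, the set $X:=\{x_{Y(x^\circ)}:x^\circ\in K\}$ satisfies (i) with probability at least $1-\beta$.

By construction, $X$ satisfies (ii) for all $x^\circ\in K$. Almost surely the closed set $K$ contains a countable dense subset of $\{V=0\}$, and hence all of $\{V=0\}$. This proves the upper bound. The lower bound is proved in Appendix E. ∎

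Whenever $K_\gamma(\omega)$ is certified, it also solves Problem 1, almost surely and for every $n$. Taking $n=d$ in (10) shows that the order of (6) is optimal in the same parameter range.

## V. Numerical Example

We evaluate the bounds for $\epsilon=0.1$, $\beta=10^{-3}$ and $\gamma=0.05$.

For $d=n=100$, bound (1) requires more than $99{,}990$ samples, because its right-hand side is at least $1/2$ when $N\epsilon\le nd-1$. The bound of [5, Cor. 2], with Helly dimension $d$, requires about $175{,}000$. Condition (6) holds with $N=31{,}032$. This number certifies the whole shrunk feasible set and does not change when agents are added.

The constants have not been optimized, and (1) remains better on small instances. In the control problem of [4], with $d=7$ and $n=4$, it certifies the hull of the four solutions with $475$ samples, whereas (6) asks for $2{,}430$.

## VI. Conclusions

For i.i.d. convex constraints, a feasible decision can be certified from its position in the sampled feasible set, provided that it is not on the relative boundary. A shift of relative size $\gamma$ toward the centroid makes the guarantee for consensus independent of the number of agents and of their objectives. For fixed linear costs, the sample complexity of approximate agreement is additive in the dimension and the number of agents, and Theorem 6 determines it up to an absolute constant in the stated range. The best constants remain open.

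## Appendix

### A. Removing One Constraint

The following lemma takes the place of the usual count of support constraints. Its proof draws on the cone-volume estimate for hemispheres in [18], and it chooses weights variationally in the manner of [19].

*Lemma 1:* Let $C_0,C_1,\dots,C_N\subset\mathbb R^d$ be compact convex sets with nonempty intersection $K$. For $j\ge1$, let $K_j$ be the intersection of all the sets except $C_j$, and put $r_j:=1-U_{K_j}(K)$. Then $\sum_{j=1}^N r_j\le2d$. ◇

*Proof:* In steps a)–c) we assume that $K$ has nonempty interior. We write $|\cdot|$ for volume, and for $(d-1)$-dimensional volume in the case of facets.

*a) Reduction to polytopes.* Approximate the sets from outside by polytopes, no two of which share a facet hyperplane. The volumes of the intersections converge, so it suffices to treat such polytopes. Each facet of $K$ then comes from exactly one of them.

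Put the origin at the centroid of $K$, and let $h_F$ be the distance from the origin to the hyperplane of a facet $F$. Since $\sum_F h_F|F|=d|K|$, it suffices to prove, for each $j\geq1$, that

$$\sum_{F\text{ from }C_j}h_F|F|\ge \frac{r_j|K|}2.\tag{11}$$

Fix $j$ with $r:=r_j>0$. Let $F_1,\dots,F_p$ be the facets of $K$ that come from $C_j$. Write their inequalities as $\ell_i(x):=\nu_i^\top x-h_i\le0$, with unit normals $\nu_i$. Then $K=\{x\in K_j:\ell_i(x)\le0\text{ for all }i\}$. Each $\ell_i$ is positive on a subset of $K_j$ of positive volume, since otherwise $F_i$ would lie in a facet hyperplane of another polytope.

*b) A balanced partition of $K_j$.* For $s\in\mathbb R^p$ put $u_s:=\max_i e^{s_i}\ell_i$ and

$$\Psi(s):=\frac1{|K_j\setminus K|}\int_{K_j\setminus K}\ln u_s\,dx-\frac1{|K|}\int_K\ln(-u_s)\,dx .$$

The function $\Psi$ is finite and Lipschitz, and it is unchanged when a constant is added to all the $s_i$.

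Normalize $\min_i s_i=0$, and let $s_k=\max_i s_i$. On $K$, the function $-u_s$ is bounded above uniformly in $s$. On $K_j\setminus K$ we have $u_s\ge\max_i\ell_i>0$. On the part where $\ell_k>0$, which has positive volume, we also have $u_s\ge e^{s_k}\ell_k$. Thus $\Psi(s)\to\infty$ as $\max_i s_i\to\infty$, and $\Psi$ has a global minimizer $s$.

At this minimizer write $w_i:=e^{s_i}$, $u:=u_s$ and $P_i:=\{x\in K_j:u(x)=w_i\ell_i(x)\}$. The $P_i$ are convex polytopes that partition $K_j$ up to null sets. By dominated convergence,

$$0=\frac{\partial\Psi}{\partial s_i}=\frac{|P_i\setminus K|}{|K_j\setminus K|}-\frac{|P_i\cap K|}{|K|}.$$

Consequently $|P_i\setminus K|=r|P_i|$ for every $i$. Note also that $P_i\setminus K=P_i\cap\{\ell_i>0\}$ and $P_i\cap\{\ell_i=0\}=F_i$. The relative interior of $F_i$ lies in the interior of $P_i$, so $|P_i|>0$.

*c) Proof of (11).* Let $\rho_i$ be the density of the image of Lebesgue measure on $P_i$ under $w_i\ell_i$, defined through the volumes of sections. It is log-concave by the Brunn–Minkowski inequality, and $\rho_i(0)=|F_i|/w_i$.

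For $t\le0\le t'$, log-concavity gives $\rho_i(t)\rho_i(t')\le\rho_i(0)\rho_i(t+t')$. Integrating over $t'\ge0$ yields $\rho_i(t)\,r|P_i|\le\rho_i(0)|P_i|$, that is, $\rho_i(t)\le\rho_i(0)/r$.

Let $\xi$ be uniform on $K$ and put $G:=\sum_i|F_i|/w_i$. We have shown that the nonnegative variable $-u(\xi)$ has density at most $G/(r|K|)$. Its mean $\mu$ is therefore at least $r|K|/(2G)$. On the other hand, $-u\le-w_i\ell_i$ and $\mathbb E\xi=0$ give $\mu\le w_ih_i$ for every $i$. Hence

$$\sum_i h_i|F_i|\ge\mu G\ge r|K|/2 .$$

*d) Lower-dimensional intersections.* Let $\dim K=k<d$. Put the origin in the relative interior of $K$, and let $E$ be the span of $K$. Let $J:=\{j:K_j\not\subset E\}$. The result already proved, applied inside $E$, gives $\sum_{j\notin J}r_j\le2k$. This is trivial when $k=0$. It remains to show that $|J|\le2(d-k)$, and we may assume $J\neq\emptyset$.

For $j\in J$ choose $y_j\in K_j\setminus E$. For $i\in J$, let $T_i\subset\mathbb R^d/E$ be the convex cone generated by the classes of the $y_j$ with $j\ne i$. Suppose that the class of a vector $v$ lies in every $T_i$. For each $l\in\{0,\dots,N\}$, the vector $v$ is then an element of $E$ plus a nonnegative combination of points of $C_l$. Thus $tv\in C_l$ for all small $t>0$, so $tv\in K$ and $v\in E$. This shows that $\bigcap_iT_i=\{0\}$.

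The polars of the polyhedral cones $T_i$ therefore positively span a space of dimension $d-k$. By Steinitz's theorem [20], a positively spanning set in this dimension has a positively spanning subset of at most $2(d-k)$ vectors. Hence at most $2(d-k)$ of the $T_i$ already intersect in $\{0\}$. No index $j\in J$ can be missing from this subfamily, because the nonzero class of $y_j$ lies in all the other cones. ∎

### B. An Exponential Moment

For a tuple $y\in\Omega^m$, let $W(y):=\mathbb P\{\delta:y\notin C_\delta^m\}$ be the probability that at least one component violates a new constraint.

*Definition 3:* Let $D\ge2$ be an integer. A *$D$-stable sampler* assigns to each finite sample $\omega$ a measure $Q_\omega$ on $K(\omega)^m$ of mass at most one, such that

$$(1-r_j)\,Q_\omega\le Q_{\omega\setminus j}\quad\text{for all } j,$$

for some functions $r_j=r_j(\omega,y)\in[0,1]$ with $\sum_jr_j\le D$. ◇

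By (2) and Lemma 1 with $C_0=\Omega$, the sampler $U_{K(\omega)}$ is $2d$-stable. Since $1-(1-r)^m\le mr$, its $m$-fold product is $2dm$-stable. The recursion in the next proof is a randomized counterpart of the sampling identities in [21] and [22, Eq. (8)].

*Lemma 2:* For a $D$-stable sampler, let $q_l:=\mathbb E\,Q_\omega$ be the mean measure at sample size $l$. For integers $D\le M\le N'\le N$,

$$q_{N'}\le(eN/M)^D(1-W)^{N'-M}q_M.\tag{12}$$

Moreover, for every $N$,

$$\int e^{NW/2}\,dq_N\le e^{2D}.\tag{13}$$

◇

*Proof:* Take a sample of size $l>D$. The measure $Q_\omega$ is carried by tuples that satisfy every sampled constraint, so

$$(l-D)Q_\omega\le\sum_{j=1}^l(1-r_j)Q_\omega\le\sum_{j=1}^l\mathbf 1\{y\in C_{\delta^{(j)}}^m\}\,Q_{\omega\setminus j}.$$

Since $\delta^{(j)}$ is independent of $\omega\setminus j$, taking expectations gives $(l-D)q_l\le l(1-W)q_{l-1}$. Iterating this inequality proves (12), because

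$$\prod_{l=M+1}^{N'}\frac l{l-D}=\binom{N'}D\Big/\binom MD\le(eN/M)^D .$$

Inequality (13) is trivial for $N\le4D$. Otherwise apply (12) with $N'=N$ and $M=\lfloor N/2\rfloor$, for which $N/M\le e$ and $(1-W)^{N-M}\le e^{-NW/2}$. ∎

### C. Proofs of Theorems 2 and 3

Let $B$ be a compact convex set that is symmetric about $x$. If $x\notin C_\delta$, then $B\cap C_\delta$ is disjoint from its reflection in $x$, so $U_B(C_\delta)\le1/2$. Fubini's theorem gives

$$(1-2^{-m})V(x)\le\int W\,dU_B^{\otimes m}.\tag{14}$$

*a) Proof of Theorem 2.* Write $K=K(\omega)$. By (13) with $m=1$ and $D=2d$, and by Markov's inequality, with probability at least $1-\beta$,

$$\int e^{NV/2}\,dU_K\le e^{4d}/\beta .$$

On this event take any $x$ with $b_K(x)<\infty$, and put $B:=K\cap(2x-K)$. Restricting the integral to $B$ and applying Jensen's inequality gives

$$\frac N2\int V\,dU_B\le4d+b_K(x)+\ln\frac1\beta .$$

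Now (14) with $m=1$ proves (5). ∎

*b) Proof of Theorem 3.* Put

$$m:=\lceil\log_2(1/\eta)\rceil,\quad D:=2dm,\quad M:=D+\lceil\eta^2N\rceil,\quad\theta:=\eta(1-3\eta).$$

Since $\eta\le1/8$, we have $\ell\ge2$ and $m\le2\ell$. We may assume $N>16d\ell^2/\eta$, as (7) is otherwise trivial. Then $N>64D$ and $M\le N/2$.

Use the sampler $Q_\omega=U_{K(\omega)}^{\otimes m}$, and define

$$Z:=\sum_{|S|\le N/2}e^{-\eta|S|}\int\mathbf 1\{y\notin C^m_{\delta^{(j)}}\text{ for all }j\in S\}\,e^{\theta NW}\,dQ_{\omega\setminus S},$$

where $S$ ranges over subsets of $\{1,\dots,N\}$. By independence,

$$\mathbb EZ=\sum_{k\le N/2}\binom Nk\int(e^{-\eta}W)^k e^{\theta NW}\,dq_{N-k}.$$

For $k\le N/2$, Bernoulli's inequality gives $(1-W)^{N-k-M}\le\big(1-(1-2M/N)W\big)^{N-k}$. By (12) and the binomial theorem,

$$\mathbb EZ\le(e/\eta^2)^D\int\exp\Big(W\big[\theta N-(1-e^{-\eta})N+2M\big]\Big)\,dq_M .$$

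Since $1-e^{-\eta}\ge\eta-\eta^2/2$, the expression in square brackets is at most $2D+2\le3D$. Thus $\mathbb EZ\le e^{D(4+2\ell)}\le e^{16d\ell^2}$. With probability at least $1-\beta$ we therefore have $Z\le e^{16d\ell^2}/\beta$.

On this event take any $I$ with $|I|\le N/2$, and write $K=K(\omega\setminus I)$. Partition $K^m$ according to the set $S\subset I$ of sampled constraints that a tuple violates. On the part indexed by $S$, (2) gives $Q_{\omega\setminus I}\le Q_{\omega\setminus S}$. Hence

$$\int e^{\theta NW}\,dU_K^{\otimes m}\le e^{\eta|I|}Z .$$

For $x\in K$ with finite barrier, restrict this integral to $B^m$, where $B=K\cap(2x-K)$. Jensen's inequality and (14) give

$$\theta N(1-\eta)V(x)\le\eta|I|+16d\ell^2+m\,b_K(x)+\ln(1/\beta).$$

Finally, $\theta(1-\eta)\ge\eta(1-4\eta)$ and $m\le2\ell$. ∎

### D. Proof of Theorem 5

Projection does not commute with intersection, so Lemma 1 does not apply to $LK(\omega)$. We instead build a stable sampler whose cost profile covers all of $LK(\omega)$.

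*a) The sampler.* Write $K=K(\omega)$ and $K^y:=\{x\in K:Lx=y\}$. Draw $\xi_1,\xi_2$ independently from $U_K$, put $y:=2L\xi_1-L\xi_2$, and draw $z$ from $U_{K^y}$. The outcome is dropped if $K^y$ is empty. This defines a measure $Q_\omega$ on triples $(\xi_1,\xi_2,z)\in K^3$, of mass at most one.

Apply (2) to each of the three factors. Lemma 1 bounds the total loss by $2d$ for each factor, where for the third we take $C_0=\{x\in\Omega:Lx=y\}$. Hence the sampler is $6d$-stable. Let $\sigma$ be the marginal measure of $z$. Since $V(z)\le W(\xi_1,\xi_2,z)$, (13) and Markov's inequality show that, with probability at least $1-\beta$,

$$\int e^{NV/2}\,d\sigma\le e^{12d}/\beta.\tag{15}$$

*b) A lower bound on $\sigma$.* Let $k=\dim K$ and $p=\dim LK$. Let $h$ be the density of $L\xi_1$ with respect to $U_{LK}$, chosen proportional to the $(k-p)$-dimensional volume of $K^y$. Then $U_K=\int U_{K^y}\,h(y)\,U_{LK}(dy)$. For $y,y'\in LK$, the fiber over their midpoint contains a translate of $\frac12K^{y'}$. Therefore

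$$h\big((y+y')/2\big)\ge2^{p-k}h(y').\tag{16}$$

At $y\in LK$, the density of $2L\xi_1-L\xi_2$ with respect to $U_{LK}$ is

$$2^{-p}\int h\big((y+y')/2\big)h(y')\,U_{LK}(dy')\ge2^{-k}\int h^2\,dU_{LK}\ge2^{-d}.$$

It follows that

$$\sigma\ge2^{-d}\int U_{K^y}\,U_{LK}(dy).\tag{17}$$

*c) Change of measure.* Let $Y$ be as in the theorem, and put $Y':=Y\cap LK$ and $K_Y:=\{x\in K:Lx\in Y\}$. For $y\in Y'$, convexity gives $(y+Y')/2\subset Y'$. Using (16) with $y$ and $y'$ exchanged,

$$\int_{Y'}h\,dU_{LK}\ge2^{-p}\int_{Y'}h\big((y+y')/2\big)\,U_{LK}(dy')\ge2^{-k}a\,h(y).$$

Since $a>0$, the measure $U_{K_Y}$ is $U_K$ conditioned on $Lx\in Y$. By the last inequality, its cost profile has density at most $2^d/a$ with respect to $U_{LK}$. With (17), this gives $U_{K_Y}\le(4^d/a)\,\sigma$. On the event (15), Jensen's inequality now yields

$$\frac N2\int V\,dU_{K_Y}\le(12+\ln4)d+\ln\frac1a+\ln\frac1\beta .$$

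If $x_Y\notin C_\delta$, some closed halfspace contains $x_Y$ and misses $C_\delta$. Grünbaum's inequality therefore gives $V(x_Y)\le e\int V\,dU_{K_Y}$. As $2e<6$ and $12+\ln4<14$, (8) follows. ∎

### E. Proof of the Lower Bound in Theorem 6

We bound $N^*$ by each of the three terms separately. The domains are embedded in $\mathbb R^d$ by setting unused coordinates to zero. We take $f(x,\delta)$ to be the distance from $x$ to $C_\delta$, or $1$ if $C_\delta$ is empty. Steps a) and b) follow the standard argument of [23].

*a) The term $d$.* Let $h=\lfloor d/2\rfloor$ and $\Omega=[0,1]^{2h}$, with coordinates $x_{l,0},x_{l,1}$ for $l=1,\dots,h$. Every agent's cost is the sum of all coordinates. Choose $\tau\in\{0,1\}^h$ uniformly. Under $\mathbb P_\tau$, the constraint is vacuous with probability $1-16\epsilon$. Otherwise it is $x_{l,\tau_l}\ge1$ for a uniformly random $l$.

There is a point of cost $h$ with $V=0$. A successful set $X$ therefore contains a point of cost at most $h+2\gamma h\le17h/16$. Any such point of $X$ has $V\le\epsilon$, so at most $h/16$ of the coordinates $x_{l,\tau_l}$ are below one. By the cost bound, at most $h/8$ of the remaining coordinates equal one. Reading off the coordinates equal to one thus estimates $\tau$ with at most $3h/16$ errors. Allowing for failure, the expected number of errors is at most $3h/16+\beta h\le5h/16$.

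On average the sample reveals at most $16\epsilon N$ entries of $\tau$, and every other entry is guessed wrongly with probability $1/2$. Hence $(h-16\epsilon N)/2\le5h/16$, which gives $N\ge3h/(128\epsilon)$.

*b) The term $\ln(1/\beta)$.* Use the same instance with $h=1$. Success now identifies $\tau$. With probability $(1-16\epsilon)^N\ge e^{-32\epsilon N}$ the sample contains no information about $\tau$. Therefore $\beta\ge\frac12e^{-32\epsilon N}$, which gives $N\ge\ln(1/(2\beta))/(32\epsilon)$.

*c) The term $\min\{n,d\}\ln(1/\gamma)$.* If $\gamma>2^{-16}$, this term is at most $12d$ and step a) covers it. Assume $\gamma\le2^{-16}$. Let $h=\lfloor\min\{n,d\}/2\rfloor$ and $\Omega=[0,1]^{2h}$. The costs are the $2h$ coordinates, repeated if there are more agents.

Put $q=\lfloor1/(2\sqrt\gamma)\rfloor$. Choose a maximal set $\Gamma\subset\{1/q,2/q,\dots,1\}^h$ of words that differ pairwise in at least $h/2$ places. At most $2^hq^{h/2}$ words differ from a given word in fewer than $h/2$ places. Hence

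$$|\Gamma|\ge(q/4)^{h/2}\ge\gamma^{-h/8}\ge4 .$$

For $s\in\Gamma$, let $p_s\in\Omega$ have coordinate pairs $(s_l^2,(1-s_l)^2)$, and define the affine function

$$\psi_s(x):=\frac1h\sum_{l=1}^h\big[(1-s_l)x_{l,0}+s_lx_{l,1}-s_l(1-s_l)\big].$$

Then $\psi_s(p_t)=\frac1h\sum_l(s_l-t_l)^2$. This is zero for $t=s$, and it is at least $1/(2q^2)\ge2\gamma$ for every other $t\in\Gamma$. Also, $\psi_s(x)\le\gamma$ whenever each coordinate of $x$ exceeds that of $p_s$ by at most $\gamma$.

A scenario is a subset $\delta\subset\Gamma$, with $C_\delta:=\operatorname{conv}\{p_t:t\in\delta\}$. Under $\mathbb P_0$, each word belongs to $\delta$ independently with probability $1-2\epsilon$. Let $\mathbb P_s$ be $\mathbb P_0$ conditioned on $s\in\delta$.

Under $\mathbb P_s$ we have $V(p_s)=0$. If $\psi_t(x)\le\gamma$ for some $t\ne s$, then $x$ violates every scenario that omits $t$, so $V(x)\ge2\epsilon$. Success under $\mathbb P_s$ therefore implies the event $E_s$ that $s$ is the only word $t$ for which $X$ meets $\{\psi_t\le\gamma\}$.

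The events $E_s$ are disjoint, and $\mathbb P_s^N\le(1-2\epsilon)^{-N}\mathbb P_0^N$. Including any randomization of the procedure in these probabilities, we obtain

$$(1-\beta)|\Gamma|\le\sum_{s\in\Gamma}\mathbb P_s^N(E_s)\le(1-2\epsilon)^{-N}\le e^{4\epsilon N}.$$

Since $(1-\beta)|\Gamma|\ge|\Gamma|^{1/2}$, this gives $N\ge h\ln(1/\gamma)/(64\epsilon)$.

The largest of the three bounds is at least their average, which proves (10). Letting $\gamma\to0$ also shows that, for $d\ge2$ and $\epsilon,\beta$ in the stated range, no distribution-free sample size certifies all of $K(\omega)$. ∎
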